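# Dynamic Ranked Retrieval with Noisy Clicks: A Square-Root Approximation and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brandt, Joachims, Yue and Bank proved that, for modular performance measures, their dynamic ranking algorithms never do worse than the best static ranking. We make this guarantee quantitative when relevance is binary and clicks are independent, with known probabilities that depend only on relevance. Suppose that a query has $m$ explicitly listed intents and that the optimal ranking tree beats the best static ranking by a factor $R$. We give a deterministic polynomial-time algorithm that achieves a factor of at least $\max\{1,R^2/(4160m)\}$. It is therefore within $65\sqrt m$ of the optimal tree at every noise level, whereas the earlier algorithms can lose a factor $\Omega(m)$. For average precision and any fixed informative click model, the algorithm is within $O(m^{2/3})$ of optimal. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, all these exponents are optimal for every fixed informative click model whose false-click probability lies strictly between 0 and 1.

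## Categories and Subject Descriptors

H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

## General Terms

Algorithms, Theory

## Keywords

Dynamic Ranking, Noisy Feedback, Approximation Algorithms

## 1. INTRODUCTION

When a query is ambiguous, a user's reactions to the first few results say something about what she wants. The dynamic ranked retrieval model of Brandt et al. [2] exploits this by replacing the ranked list with a tree that branches on whether each result is expanded. Their main theorems state that two efficient algorithms, DYNAMICMYOPIC and DYNAMICLOOKAHEAD, have non-negative *adaptivity gain* for modular measures: they are at least as good as the best static ranking.

This guarantee does not say whether an algorithm finds a large gain when one is available. With $m$ intents, the optimal tree can beat every static ranking by a factor of order $m$, even if clicks are noisy. We ask how much of that improvement can be secured in polynomial time.

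We assume binary relevance and an explicitly listed distribution of intents. Users expand results independently, with one known probability for relevant documents and another for non-relevant ones. This includes the deterministic and the noisy user policies studied in [2]. We make four contributions.

First, we give an algorithm, DYNAMICSWEEP, that keeps the non-negative adaptivity gain and adds a lower bound on it (Theorem 1). For modular measures such as Prec@k, DCG@k and nDCG@k, if the optimal tree improves on the best static ranking by a factor $R$, then DYNAMICSWEEP improves on it by a factor of at least

$$\max\Big\{1,\ \frac{R^2}{4160\,m}\Big\}.$$

Hence it is within $65\sqrt m$ of the optimal tree, regardless of the noise level.

Second, for average precision, which the theorems of [2] do not cover, the algorithm is within $O(m^{2/3})$ of the optimal tree for any fixed informative user policy (Theorem 2).

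Third, both dynamic algorithms of [2] can be a factor $\Omega(m)$ from optimal under noisy clicks (Observation 1).

Fourth, assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix an informative policy whose false-click probability lies in $(0,1)$. Then the exponents $1/2$ and $2/3$ cannot be improved, and the displayed bound is optimal up to factors $m^{\delta}$ at every $R=m^\rho$ with $0<\rho<1$ (Theorem 3). Under the same assumptions, unbounded relevance grades rule out any ratio $m^{1-\delta}$.

## 2. RELATED WORK

Our results draw on dynamic retrieval, sequential testing and hardness of approximation. We know of no earlier polynomial-time guarantee against the optimal tree in the noisy model of [2] that is polynomially better than $m$ for all cutoffs $k$.

**Dynamic Retrieval.** Raman et al. [16] approximate the best *two-level* dynamic ranking within a constant factor for deterministic users. Their benchmark has one level of feedback, while ours is an arbitrary tree. Kamble et al. [11] study known user types with noiseless feedback and a geometric session length. Their greedy policies have ratios of the order of the expected session length. Work on collaborative filtering, such as [3], also has latent types, noisy feedback and no repeated items, but it bounds the additive regret of learning the model.

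**Active Search.** Maximizing Prec@k with noiseless feedback is a form of Bayesian active search. Garnett et al. [7] show that a shorter lookahead can be arbitrarily worse than a longer one. Jiang et al. [10] rule out constant ratios when the prior is accessible only through an inference oracle. Like theirs, our hard instances use some documents to reveal the location of a large group of relevant ones. Our prior is given explicitly, so our lower bound is computational.

**Sequential Testing.** Staying with a candidate until a running score falls below a threshold goes back to Wald [17], and a similar rule is used to search for a biased coin in [4]. In our setting, different candidates share documents and no document can be shown twice. Lemma 1 follows, up to constants, from the Hellinger chain rule of Jayram [9] (see also [5]) and a change-of-measure inequality in [6]. We include a direct proof.

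**Hardness of Approximation.** The Small-Set Expansion Hypothesis is due to Raghavendra and Steurer [14], and we start from a consequence proved by Raghavendra, Steurer and Tulsiani [15]. We amplify the gap by sampling tuples, as in randomized graph products [1] and Manurangsi's reduction to biclique problems [12]. The operator method for exponential moments of a walk is familiar from expander Chernoff bounds [8].

## 3. DYNAMIC RANKED RETRIEVAL

We fix a query and use the model of [2]. The input contains a candidate set $\mathcal D$, a cutoff $k\le|\mathcal D|$, and $m$ relevance profiles $r\in\{0,1\}^{\mathcal D}$ with probabilities $P(r)$. We write $|r|$ for the number of documents relevant to $r$.

A *ranking tree* has a document at each node and branches on the feedback $y=0$ (skip) or $y=1$ (expand). No document occurs twice on a path. A user draws $r$ from $P$ and sees the path $\sigma=(\sigma_1,\dots,\sigma_k)$ determined by her feedback.

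**User policies.** Under the policy $\pi=(c_0,c_1)$, the user expands document $d$ with probability $c_{r_d}$, independently across documents. The policy $\pi_\epsilon$ of [2] is $(\epsilon,1-\epsilon)$, and $\pi_{det}$ is $(0,1)$. Let $p_j$ be the Bernoulli distribution with mean $c_j$, and define

$$\bar p=\frac{p_0+p_1}{2},\qquad z(y)=\frac{p_1(y)-p_0(y)}{p_1(y)+p_0(y)},\qquad I=\sum_y\bar p(y)z(y)^2,$$

with $0/0=0$. Then $|z|\le1$ and $0\le I\le1$. We call $\pi$ *informative* if $c_0\ne c_1$, that is, if $I>0$. For $\pi_\epsilon$ we have $I=(1-2\epsilon)^2$.

We have $p_1=\bar p(1+z)$, $p_0=\bar p(1-z)$ and $\sum_y\bar p(y)z(y)=0$. Together with $1+z\le e^z$, this gives

$$\mathbb E_{p_1}z=I,\qquad \mathbb E_{p_0}z=-I,\qquad \mathbb E_{p_1}e^{-z}\le1. \tag{1}$$

**Measures.** A *modular* measure [2] has the form $U(\sigma|r)=\sum_{i\le k}f(i)U(\sigma_i|r)$, with non-negative gains $U(d|r)$ and a non-negative, non-increasing discount $f$.

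DEFINITION 1. *A modular measure is **binary** if $U(d|r)=a_rr_d$ for some numbers $a_r\ge0$.*

Prec@k, DCG@k and nDCG@k with binary judgments are binary modular. Writing $X_t=\sum_{i\le t}r_{\sigma_i}$, average precision is

$$\text{AP@k}:\quad U(\sigma|r)=a_r\sum_{i\le k}f(i)\,r_{\sigma_i}X_i,\qquad f(i)=\frac1i,\quad a_r=\frac1{\min\{k,|r|\}},$$

with $a_r=0$ if $|r|=0$. Set $f(k+1)=0$ and $\alpha_t=f(t)-f(t+1)\ge0$. Summation by parts puts both kinds of measure in the form

$$U(\sigma|r)=a_r\sum_{t=1}^k\alpha_t\,\phi(X_t),\qquad
\phi(x)=\begin{cases}x&\text{binary modular},\\ x(x+1)/2&\text{AP@k}.\end{cases} \tag{2}$$

We write $w_r=P(r)a_r$. The expected utility of an algorithm $A$ is $U(A)$, and that of the optimal tree is $\mathrm{OPT}$. We assume $\mathrm{OPT}>0$. An algorithm is *efficient* if it computes each next document in time polynomial in the input size.

## 4. ALGORITHMS

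We first recall the earlier algorithms, which we use as a fallback, and then describe the new one.

### 4.1 Earlier Algorithms

STATICMYOPIC (SM) repeatedly appends the document with the largest expected increase in utility. DYNAMICMYOPIC (DM) does the same after conditioning on the feedback so far. DYNAMICLOOKAHEAD (DL) adds to this score the expected utility of continuing with SM after observing the feedback on the candidate document. For modular measures, SM is an optimal static ranking, and $U(\mathrm{DM}),U(\mathrm{DL})\ge U(\mathrm{SM})$ for every known policy [2, Theorems 1–3].

Let SORT be the static ranking by decreasing $\sum_rw_rr_d$, and let $S_t$ be the sum of the $t$ largest of these values. Since $\phi(x)\ge x$ on non-negative integers,

$$U(\mathrm{SORT})\ge\sum_t\alpha_tS_t. \tag{3}$$

For binary modular measures, both sides of (3) equal $U(\mathrm{SM})$.

### 4.2 Dynamic Sweep Algorithm

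The new algorithm tests the most valuable profiles one at a time, using their own relevant documents as the tests. To *request* a document is to show it in the next position and record the feedback. If it was shown earlier in the session, the recorded feedback is reused and no position is spent.

---
**Algorithm 1** SWEEP$(T,\mathcal R)$, for a budget $T$ and a list $\mathcal R$ of profiles

1. **for** each $r\in\mathcal R$ in order:
2. &emsp; $\mathit{score}\leftarrow0$
3. &emsp; **for** each $d$ with $r_d=1$ not yet requested in this call:
4. &emsp;&emsp; request $d$, obtain its feedback $y_d$, and add $z(y_d)$ to $\mathit{score}$
5. &emsp;&emsp; **if** this call has made $T$ requests, **return**
6. &emsp;&emsp; **if** $\mathit{score}\le-1$, abandon $r$ and go to the next profile
---

Let $K(T)=1+\lfloor TI/4\rfloor$. Let $\mathcal R_T$ list the $\min\{K(T),m\}$ profiles with the largest values of $w_r\,\phi(\min\{|r|,T\}/4)$. Let $T_t$ be the largest power of two with $2T_t-1\le t$. Then

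$$T_t>t/4\qquad\text{and}\qquad tI\le16K(T_t). \tag{4}$$

The *sweep tree* runs SWEEP$(T,\mathcal R_T)$ for $T=1,2,4,\dots,T_k$ and fills any remaining positions arbitrarily. We will show that its utility is at least

$$L=\sum_t\alpha_tL_t,\qquad\text{where}\quad L_t=\sum_{r\in\mathcal R_{T_t}}w_r\,\phi\big(\min\{|r|,T_t\}/4\big).$$

This bound can be computed before the session starts.

---
**Algorithm 2** DYNAMICSWEEP (DS)

1. Compute $L$, $U(\mathrm{SM})$ and $U(\mathrm{SORT})$.
2. **if** $L$ exceeds both utilities, follow the sweep tree
3. **else if** the measure is modular, run DYNAMICMYOPIC
4. **else** show the better of SM and SORT
---

DYNAMICSWEEP is deterministic. Apart from sorting, a session takes $O(km|\mathcal D|)$ arithmetic operations.

## 5. THEORETICAL ANALYSIS

At depth $t$, we show that a static ranking loses a factor $O(1+tI)$ in the number of relevant results, while the sweep tree can serve $\Omega(1+tI)$ of the profiles. When the two estimates are multiplied, the depth and the noise level cancel.

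### 5.1 Analyzing Static Rankings

Let $\mathbb E_r$ denote expectation over the path of a user with profile $r$. Let $\mathbb E_\varnothing$ denote expectation over the path of the *null user*, who expands every document with probability $c_0$. In the next lemma, $X_t$ counts documents relevant to $r$ under both expectations.

LEMMA 1. *For every policy $(c_0,c_1)$, every tree, every profile $r$ and every $t\le k$,*

$$\mathbb E_rX_t\le(4+16tI)\,\mathbb E_\varnothing X_t.$$

*Consequently, $\sum_rw_r\mathbb E_rX_t\le(4+16tI)S_t$.*

PROOF. Let $p(v)$ and $q(v)$ be the probabilities of reaching node $v$ under $r$ and under the null user. Cut each path at the first node where either $p(v)>4q(v)$ or $t$ feedback signals have been received. These nodes are the leaves of a pruned tree. Call a leaf *revealing* if $p(v)>4q(v)$.

Let $\mathcal N$ be the set of internal nodes of the pruned tree whose document is relevant to $r$. Then $p\le4q$ on $\mathcal N$, and $\sum_{\mathcal N}q\le\mathbb E_\varnothing X_t$. Put

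$$h=1-\sum_y\sqrt{p_0(y)p_1(y)}=\frac12\sum_y\frac{(p_1(y)-p_0(y))^2}{\big(\sqrt{p_1(y)}+\sqrt{p_0(y)}\big)^2}\le I.$$

For an internal node $v$, the sum of $\sqrt{pq}$ over its two children is $(1-h)\sqrt{p(v)q(v)}$ if $v\in\mathcal N$, and $\sqrt{p(v)q(v)}$ otherwise. Telescoping gives

$$1-\sum_{\text{leaves}}\sqrt{pq}=h\sum_{\mathcal N}\sqrt{pq}\le2I\,\mathbb E_\varnothing X_t.$$

Both $p$ and $q$ sum to one over the leaves, so the left side equals $\frac12\sum_{\text{leaves}}(\sqrt p-\sqrt q)^2$. Each revealing leaf contributes at least $p/8$ to this expression. Hence the user with profile $r$ reaches a revealing leaf with probability at most $16I\,\mathbb E_\varnothing X_t$, and

$$\mathbb E_rX_t\le\sum_{\mathcal N}p+16tI\,\mathbb E_\varnothing X_t\le(4+16tI)\,\mathbb E_\varnothing X_t.$$

The null user's path does not depend on $r$, and $\sum_rw_rX_t\le S_t$ on every fixed path. This gives the second claim. $\square$

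For binary modular measures it follows that $\mathrm{OPT}\le(4+16kI)\,U(\mathrm{SM})$. For every modular measure we also have

$$\mathrm{OPT}\le m\,U(\mathrm{SM}), \tag{5}$$

because the ideal ranking for each single profile is static.

### 5.2 Analyzing Dynamic Rankings

A wrong profile may survive its test for a long time if it overlaps the true one. The next lemma shows that the relevant results seen during such a test make up for the delay.

LEMMA 2. *Let $T\ge1$ be an integer. If $|\mathcal R|\le K(T)$ and the user's profile $r$ is in $\mathcal R$, then SWEEP$(T,\mathcal R)$ requests at least $\min\{|r|,T\}/4$ relevant documents in expectation.*

PROOF. Draw the feedback $y_d$ for all documents in advance. The call depends only on the feedback for the documents it requests, and it requests each at most once. Given the call's own past, each new $y_d$ therefore has law $p_{r_d}$, even if an earlier call has shown $d$.

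Let $N\le T$ be the number of requests made for profiles preceding $r$, and let $H$ of these requests be relevant. By (1) and optional stopping, their increments $z(y_d)$ have expected sum $I\,\mathbb E[2H-N]$. The sum consists of at most $K(T)-1$ final scores, each at least $-2$. If $I>0$, we conclude that

$$\mathbb E[N-2H]\le2(K(T)-1)/I\le T/2.$$

If $I=0$, then $K(T)=1$ and $N=H=0$, so again $\mathbb E[N-2H]\le T/2$.

Condition on these $N$ requests. Every document requested for $r$ itself is relevant, so $e^{-\mathit{score}}$ is a non-negative supermartingale by (1). Hence $r$ is abandoned with probability at most $1/e<1/2$.

Let $Y=\min\{|r|,H+T-N\}$, so that $Y\ge H$. The call always requests at least $H$ relevant documents, and it requests at least $Y$ unless $r$ is abandoned. This also holds if $N=T$, when $Y=H$.

Put $g=\min\{|r|,T\}$. Since $0\le H+T-N\le T$, we have $Y\ge(g/T)(H+T-N)$. The expected number of relevant requests is thus at least

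$$\tfrac12\,\mathbb E[H+Y]\ge\frac g{2T}\,\mathbb E[T+2H-N]\ge\frac g4.\qquad\square$$

Let $C_t=\sum_rw_r\phi(\min\{|r|,t\})$, the value at depth $t$ for a system that is told the profile. Write $K_t=\min\{K(T_t),m\}$.

LEMMA 3. *The sweep tree has utility at least $L$. Moreover, $C_t\le16\,(m/K_t)L_t$ for binary modular measures, and $C_t\le256\,(m/K_t)L_t$ for AP@k.*

PROOF. The calls with budgets $1,2,\dots,T_t$ make at most $2T_t-1\le t$ requests. So every document requested by the call with budget $T_t$ lies in the first $t$ positions. By Lemma 2, $\mathbb E_rX_t\ge\min\{|r|,T_t\}/4$ for all $r\in\mathcal R_{T_t}$. Since $\phi$ is convex and increasing on $[0,\infty)$, Jensen's inequality and (2) give the first claim.

The sum $L_t$ consists of the $K_t$ largest of $m$ terms. By (4),

$$L_t\ge\frac{K_t}m\sum_rw_r\,\phi\big(\min\{|r|,t\}/16\big).$$

Finally, $\phi(x/16)=\phi(x)/16$ in the modular case, and $\phi(x/16)\ge\phi(x)/256$ for AP@k. $\square$

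THEOREM 1. *For every binary modular measure and every known policy $(c_0,c_1)$,*

$$U(\mathrm{DS})\ \ge\ \max\Big\{U(\mathrm{SM}),\ \frac{\mathrm{OPT}^2}{4160\,m\,U(\mathrm{SM})}\Big\}\ \ge\ \frac{\mathrm{OPT}}{65\sqrt m}.$$

PROOF. Let $O_t=\sum_rw_r\mathbb E_r\phi(X_t)$ for an optimal tree, so that $\mathrm{OPT}=\sum_t\alpha_tO_t$. Lemma 1 and (4) give $O_t\le260K(T_t)S_t$. Also $O_t\le C_t\le mS_t$, since $w_r\min\{|r|,t\}\le S_t$ for each $r$. Together with Lemma 3, we obtain

$$O_t\le260\,K_tS_t\qquad\text{and}\qquad O_t\le16\,(m/K_t)L_t.$$

Multiplying gives $O_t^2\le4160\,mS_tL_t$. By the Cauchy–Schwarz inequality,

$$\mathrm{OPT}^2\le4160\,m\Big(\sum_t\alpha_t\sqrt{S_tL_t}\Big)^2\le4160\,m\,U(\mathrm{SM})\,L.$$

Lemma 3 and $U(\mathrm{DM})\ge U(\mathrm{SM})$ show that $U(\mathrm{DS})\ge\max\{U(\mathrm{SM}),L\}$. This proves the first inequality. The second holds because the maximum of two numbers is at least their geometric mean. $\square$

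THEOREM 2. *For AP@k and every known informative policy $(c_0,c_1)$,*

$$U(\mathrm{DS})\ \ge\ \max\Big\{U(\mathrm{SM}),\ \frac{\mathrm{OPT}}{1300\,(m^2/I)^{1/3}}\Big\}.$$

PROOF. Define $O_t$ as above. If $K_t=m$, then $O_t\le256L_t$ by Lemma 3. Otherwise $K_t=K(T_t)$. Using $\phi(X_t)\le tX_t$, Lemma 1 and (4), we get

$$O_t\le260\,tK_tS_t\le4160\,K_t^2S_t/I.$$

Multiplying by the square of $O_t\le256(m/K_t)L_t$ gives

$$O_t^3\le4160\cdot256^2\,(m^2/I)\,S_tL_t^2.$$

In both cases $O_t\le650(m^2/I)^{1/3}(S_t+L_t)$. Summing with weights $\alpha_t$ and using (3),

$$\mathrm{OPT}\le650\,(m^2/I)^{1/3}\big(U(\mathrm{SORT})+L\big).$$

The theorem follows from $U(\mathrm{DS})\ge\max\{U(\mathrm{SM}),U(\mathrm{SORT}),L\}$. $\square$

For the earlier algorithms, the bound (5) cannot be improved by more than a constant depending on the policy. From now on, fix a policy with rational $c_0\in(0,1)$ and rational $c_1\ne c_0$, such as $\pi_\epsilon$ with rational $0<\epsilon<1/2$. One feedback signal then has likelihood ratio at most

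$$\kappa=\max_y\,p_1(y)/p_0(y)\in(1,\infty).$$

OBSERVATION 1. *For every such policy, there are Prec@k instances with arbitrarily large $m$ on which $U(\mathrm{DM})$ and $U(\mathrm{DL})$ are $O(\mathrm{OPT}/m)$.*

PROOF. Take $k$ *decoy* profiles, each with one relevant document and probability $2\kappa/Z$. Add $K(k)$ *deep* profiles, each with $k$ relevant documents and probability $1/Z$. The relevant sets are disjoint, and $Z$ is the normalizing constant.

Suppose only decoy documents have been shown. All profiles that still have an unshown relevant document then have the same likelihood, so DM shows another decoy document.

One further signal raises the odds of a deep profile against an unshown decoy by at most $\kappa$. So whichever document DL considers, and whatever the feedback, the SM continuation consists of unshown decoy documents. Its expected utility is the same for every candidate. Hence DL also shows another decoy document.

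Both algorithms thus find $2\kappa k/Z$ relevant documents in expectation. By Lemma 2, running SWEEP with budget $k$ on the deep profiles finds at least $K(k)k/(4Z)$. The ratio is $K(k)/(8\kappa)=\Omega(m)$. $\square$

## 6. LIMITS ON THE ADAPTIVITY GAIN

Can another efficient algorithm guarantee much more than DYNAMICSWEEP? For the policy fixed above, we show that it cannot, under a standard complexity hypothesis.

For a weighted undirected graph on $V$, let $\nu$ be the stationary distribution proportional to degree, and let $Z_1,Z_2,\dots$ be the stationary random walk. For $W\subseteq V$, put $Q(W)=\Pr[Z_1,Z_2\in W]$. The *Small-Set Expansion Hypothesis* (SSEH) [14] says that for every $\eta>0$ there is $\mu>0$ for which the following two cases are NP-hard to distinguish: some set of measure $\mu$ has $Q(W)\ge(1-\eta)\mu$, or all such sets have $Q(W)\le\eta\mu$.

FACT 1 ([15, Theorem 3.5]). *Assume SSEH. For every sufficiently small $\zeta>0$, every $\mu$ with $1/\mu\in\mathbb N$, and every $\gamma>0$, it is NP-hard to distinguish:*

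- *Yes: some $W$ has $\nu(W)=\mu$ and $Q(W)\ge(1-2\zeta)\mu$.*
- *No: every $W$ with $\nu(W)\le1/2$ has $Q(W)\le\nu(W)^{1+\zeta/4}+\gamma$.*

In [15], the No bound is $\Gamma_{1-\zeta/2}(\nu(W))+\gamma$, where $\Gamma_\varrho(x)$ is the probability that two $\varrho$-correlated standard Gaussians both lie in a given half-line of measure $x$. The form above follows from the hypercontractive inequality $\Gamma_\varrho(x)\le x^{2/(1+\varrho)}$ [13].

### 6.1 A Gap for Random Walks

We first turn Fact 1 into a statement about how often a long walk visits a small set.

LEMMA 4. *Assume SSEH. For all $\lambda,\theta>0$ there are $\mu\in(0,1/4]$ and an integer $s\ge1$ such that it is NP-hard to distinguish:*

- *Yes: some $W$ with $\nu(W)=\mu$ has $\Pr[Z_1,\dots,Z_s\in W]\ge e^{-\theta s}$.*
- *No: every $g:V\to[0,1]$ with $\mathbb E\,g(Z_1)\le4\mu$ satisfies $\mathbb E\prod_{i=1}^s\big(1+(e^\lambda-1)g(Z_i)\big)\le e^{\theta s}$.*

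PROOF. We choose the parameters in order. Take $\zeta$ small enough for Fact 1, with $1-2\zeta\ge e^{-\theta/2}$. Set

$$\eta=(5\mu^{1/4})^{\zeta/4},\qquad\xi=\sqrt\mu+8\mu^{1/4}+16\sqrt\eta.$$

Take $1/\mu$ to be an integer so large that $5\mu^{1/4}\le1/2$ and $1+e^{2\lambda}\xi\le e^{2\theta}$. Take $s$ odd with $\mu\ge e^{-\theta s/2}$. Apply Fact 1 with $\gamma=\eta e^{-2\lambda s}$.

Let $G$ be the walk operator. It is a self-adjoint contraction on $L^2(\nu)$, whose norm we denote by $\|\cdot\|$.

*Yes case.* Let $M$ be the self-adjoint operator $u\mapsto1_WG(1_Wu)$. Since $s-1$ is even, the spectral theorem and Jensen's inequality give

$$\Pr[Z_1,\dots,Z_s\in W]=\langle1_W,M^{s-1}1_W\rangle\ge\mu\,(Q(W)/\mu)^{s-1}\ge e^{-\theta s}.$$

*No case.* We claim that every function $u$ with $1\le u\le e^{\lambda s}$ satisfies

$$\langle g,(Gu)^2\rangle\le\xi\|u\|^2. \tag{6}$$

Let $B_1=\{g>\sqrt\mu\}$ and $B_2=\{u>\mu^{-1/8}\|u\|\}$. By Markov's inequality, $\nu(B_1)\le4\sqrt\mu$ and $\nu(B_2)\le\mu^{1/4}$. In particular,

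$$\|1_{B_1}G(u1_{V\setminus B_2})\|^2\le\nu(B_1)\,\mu^{-1/4}\|u\|^2\le4\mu^{1/4}\|u\|^2. \tag{7}$$

Put $h=1_{B_1}G(u1_{B_2})$ and $v=h+u1_{B_2}$. Then $\|v\|\le2\|u\|$ and $0\le v\le2e^{\lambda s}$. The support of $v$ has measure at most $5\mu^{1/4}$, so each of its subsets $W$ satisfies $Q(W)\le\eta\nu(W)+\gamma$. Integrating over level sets and using $\|u\|\ge1$,

$$\mathbb E\min\{v(Z_1),v(Z_2)\}^2=\int_0^{4e^{2\lambda s}}Q(\{v^2>x\})\,dx\le\eta\|v\|^2+4\gamma e^{2\lambda s}\le8\eta\|u\|^2.$$

Also $\mathbb E\max\{v(Z_1),v(Z_2)\}^2\le2\|v\|^2\le8\|u\|^2$. Write $v(Z_1)v(Z_2)$ as the minimum times the maximum and apply the Cauchy–Schwarz inequality. This gives

$$\|h\|^2=\langle h,G(u1_{B_2})\rangle\le\langle v,Gv\rangle\le8\sqrt\eta\,\|u\|^2. \tag{8}$$

Now (6) follows from $g\le\sqrt\mu+1_{B_1}$, the inequality $(x+y)^2\le2x^2+2y^2$, and (7) and (8).

Let $D=1+(e^\lambda-1)g$, and define $u_0=1$ and $u_i=D\cdot Gu_{i-1}$. Then $1\le u_i\le e^{\lambda i}$. By convexity, $D^2\le1+e^{2\lambda}g$. For $i\le s$, inequality (6) therefore gives

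$$\|u_i\|^2\le(1+e^{2\lambda}\xi)\|u_{i-1}\|^2\le e^{2\theta}\|u_{i-1}\|^2.$$

Hence $\mathbb E\prod_{i\le s}D(Z_i)=\langle1,u_s\rangle\le\|u_s\|\le e^{\theta s}$. $\square$

### 6.2 From Walks to Relevance Profiles

Our instances have $n$ *shared* documents. In addition, each profile has $k$ *private* documents that are relevant to it alone. Noisy clicks identify a profile only after many of its shared documents have been shown, and it will be hard to find a short list that achieves this for many profiles at once.

LEMMA 5. *Fix $\tau>1$ and $\beta\in(0,1)$. For suitable $\lambda,\theta$, there is a randomized polynomial-time map from the graphs of Lemma 4 to such instances, with $m=\lceil n^\tau\rceil$ equally likely profiles and an even cutoff $k=\Theta(n)$, such that the following hold with probability $1-o(1)$.*

1. *Every document is relevant with probability $O(n^{-1}\log n)$, and the $k$ largest of these probabilities sum to $\Omega(1)$.*
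2. *In the Yes case, some tree fills its last $k/2$ positions with relevant private documents with probability $\Omega(n^{-\beta})$.*
3. *In the No case, for every tree there is an event $E$ of probability $O(n^{1-\tau+\beta})$ outside which the user sees no relevant private document and $O(\log n)$ relevant shared ones. For each position, the probability that it is relevant and $E$ does not occur is $O(n^{\beta-1}\log n)$.*

PROOF. Let $\Delta=|c_1-c_0|$, and set

$$C=\frac{16(\tau+1)}{\Delta^2},\qquad\theta=\frac\beta{2C},\qquad\lambda=\frac{(\tau+1)\ln\kappa}\beta.$$

Take $\mu$ and $s$ from Lemma 4. We may assume that $|V|$ is large. Put

$$b=\lceil2|V|/\mu\rceil,\qquad n=b^2,\qquad k=2\lfloor2\mu n\rfloor\le n.$$

Let $\ell$ be the least multiple of $s$ with $\ell\ge C\ln n$. Then $\ell\le2C\ln n$, so $e^{\theta\ell}\le n^\beta$.

*Construction.* Partition $[0,1)$ into one interval of length $\nu(v)$ for each vertex $v$. Separately, partition it into $b$ equal *cells*. A shared document is a pair consisting of a cell and a *tag* in $\{1,\dots,b\}$.

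A visit to $v$ produces a document by taking the cell of a uniform point in the interval of $v$, together with an independent uniform tag. A visit to a vertex drawn from $\nu$ thus produces a uniform shared document. Each profile independently samples $\ell/s$ stationary walks of $s$ vertices. Its relevant shared documents are those produced by these $\ell$ visits.

*Overlaps.* List the $2\ell$ tags of two profiles. Given the earlier tags, each one repeats an earlier tag with probability at most $2\ell/b$. So $j$ or more repeats occur with probability at most $(4\ell^2/b)^j$. Take $j=\lceil4\tau\rceil+1$ and a union bound over the $O(b^{4\tau})$ pairs. With probability $1-o(1)$, every profile has at least $\ell-j\ge\ell/2$ shared documents, and any two profiles have at most $j$ in common.

*Part 1.* A shared document is relevant to each profile independently with probability at most $\ell/n$. By Chernoff's bound, it is relevant to more than $2m\ell/n$ profiles with probability at most $e^{-m\ell/(3n)}=o(1/n)$. Private documents are relevant with probability $1/m$. This gives the upper bound. The average relevance probability of a shared document is at least $\ell/(2n)$, which gives the lower bound.

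*Part 2.* Let $F$ consist of the shared documents whose cell meets the interval of some $v\in W$. There are at most $\mu b+2|V|\le2\mu b$ such cells, so $|F|\le k/2$.

Call a profile *covered* if all its shared documents lie in $F$. Profiles are covered independently, each with probability at least $e^{-\theta\ell}\ge n^{-\beta}$. Since $mn^{-\beta}\to\infty$, with probability $1-o(1)$ at least a fraction $n^{-\beta}/2$ of them are covered.

The tree first shows $F$, padded with other shared documents to length $k/2$. A covered profile *passes* if the fraction of its shared documents that were expanded differs from $c_1$ by less than $\Delta/2$. If exactly one profile passes, the tree shows $k/2$ of its private documents.

Suppose the user's profile is covered. Its expected fraction is $c_1$. For any other covered profile, the expected fraction is within $2j\Delta/\ell\le\Delta/4$ of $c_0$. By Hoeffding's inequality, each fraction deviates from its mean by $\Delta/4$ or more with probability at most $2e^{-\ell\Delta^2/16}\le2n^{-\tau-1}$. So with probability $1-o(1)$, the user's profile is the only one that passes.

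*Part 3.* Let $J=\lceil\beta\ln n/\ln\kappa\rceil$, so that $\kappa^{J-1}\le n^\beta$ and $e^{\lambda J}\ge n^{\tau+1}$.

Fix a set $F'$ of at most $k$ shared documents. Let $g(v)$ be the probability that a visit to $v$ produces a document in $F'$. Then $\mathbb E\,g(Z_1)=|F'|/n\le4\mu$. If $Y$ counts the visits of one profile that produce a document in $F'$, Lemma 4 gives $\mathbb Ee^{\lambda Y}\le e^{\theta\ell}\le n^\beta$. Hence $\Pr[Y\ge J]\le n^{-\tau}\le2/m$.

The probability that $n$ or more profiles have $Y\ge J$ is at most $\binom mn(2/m)^n\le2^n/n!$. There are at most $2^n$ sets $F'$. With probability $1-o(1)$, therefore:

> $(*)$ For every set of at most $k$ shared documents, fewer than $n$ profiles have $J$ or more relevant documents in the set.

Now fix any tree. Let $E_r$ be the event that the path contains a private document of $r$ or at least $J$ shared documents of $r$. Let $E$ be the event that $E_r$ occurs for the user's own profile.

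Call a node *early* for $r$ if fewer than $J$ documents strictly above it are relevant to $r$. A user with profile $r$ reaches an early node with at most $\kappa^{J-1}\le n^\beta$ times the probability that the null user does. The node at which $E_r$ first becomes true is early, so

$$\Pr\nolimits_r[E_r]\le n^\beta\Pr\nolimits_\varnothing[E_r].$$

By $(*)$, a fixed path makes $E_r$ true for at most $k+n\le2n$ profiles. Averaging over $r$ gives $\Pr[E]\le2n^{1+\beta}/m$.

If $E$ does not occur, every node on the path is early for the user's profile. The same comparison shows that a given position is relevant, without $E$ occurring, with probability at most $n^\beta$ times the largest relevance probability of any document. Part 1 completes the proof. $\square$

### 6.3 Optimality of the Exponents

THEOREM 3. *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a rational policy with $0<c_0<1$ and $c_1\ne c_0$, and fix $\delta>0$. With $k$ part of the input, no efficient algorithm $A$, even a randomized one, has any of the following guarantees for all sufficiently large $m$.*

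**(a)** *For Prec@k, DCG@k or nDCG@k, and a fixed $\rho\in(0,1)$:*

$$\mathrm{OPT}\ge m^\rho\,U(\mathrm{SM})\quad\Longrightarrow\quad U(A)\ge m^{\max\{0,\,2\rho-1\}+\delta}\,U(\mathrm{SM}).$$

*In particular, $U(A)\ge\mathrm{OPT}/m^{1/2-\delta}$ cannot be guaranteed.*

**(b)** *For AP@k: $U(A)\ge\mathrm{OPT}/m^{2/3-\delta}$.*

**(c)** *For modular measures with arbitrary positive gains on relevant documents: $U(A)\ge\mathrm{OPT}/m^{1-\delta}$.*

PROOF. We apply Lemma 5. In each part we show that the utility guaranteed in the Yes case exceeds the bound on OPT in the No case by a factor tending to infinity. The thresholds are computable and at least $1/\mathrm{poly}(n)$, and every utility is at most $k$. Simulating polynomially many sessions of $A$ would then distinguish the two cases, which by Lemma 4 puts NP in BPP. Below, $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

**(a)** Every profile has at least $k$ relevant documents, so the nDCG normalizer is the same for all profiles. Up to a common scale and a factor $O(\log k)$, each of the three measures therefore counts the relevant results. Lemma 5 gives

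$$\frac{\mathrm{OPT}}{U(\mathrm{SM})}=\tilde\Omega(n^{1-\beta})\ \text{ (Yes)},\qquad\frac{\mathrm{OPT}}{U(\mathrm{SM})}=\tilde O(1+n^{2-\tau+\beta})\ \text{ (No)}.$$

Choose $0<\beta<\min\{\delta/4,1-\rho\}$ and $1/\tau=\rho+\beta$. As a power of $m$, the Yes bound has exponent $(1-\beta)/\tau>\rho$, so the guarantee applies. The No bound has exponent at most $\max\{0,2\rho-1\}+3\beta$, which is smaller than the guaranteed exponent. The last claim in (a) is the case $\rho=1/2$.

**(b)** Take $\tau=3$ and $\beta=\min\{\delta,1/2\}$, and multiply all utilities by $k$. In the Yes case, $k/2$ relevant documents contribute at least $\sum_{i\le k/2}i/k\ge k/8$. So $\mathrm{OPT}=\Omega(n^{1-\beta})$.

In the No case, the event $E$ contributes at most $k\Pr[E]=O(n^{\beta-1})$. Outside $E$, a relevant document in position $i$ contributes $O(\log n)/i$, for an expected total of $\tilde O(n^{\beta-1})$. The gap is $\tilde\Omega(n^{2-2\beta})$, while $m^{2/3-\delta}=O(n^{2-3\delta})$.

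**(c)** Let $f(i)=1$ for $i\le k$. Give relevant private documents gain $1$ and relevant shared documents gain $1/m$. With $\beta=1/2$, OPT is $\Omega(n^{1/2})$ in the Yes case and $O(n^{5/2-\tau})$ in the No case. The gap is $\Omega(m^{1-2/\tau})$, and we take $\tau>\max\{1,2/\delta\}$. $\square$

## 7. DISCUSSION AND FUTURE WORK

Under the assumptions of Theorem 3, there is a threshold at an available improvement of $R=\sqrt m$. Below it, no efficient algorithm can promise a polynomial improvement over the best static ranking. Above it, an improvement of order $R^2/m$ is attainable and essentially best possible. Part (c), together with (5), shows that some restriction on the gains is necessary for any polynomial improvement on the guarantee of [2].

The results have several limits. We have not optimized the constants, and $65\sqrt m$ is smaller than $m$ only when there are thousands of intents. For AP@k, Theorem 2 guarantees the utility of STATICMYOPIC, which need not be the optimal static ranking. The lower bounds are conditional and require $0<c_0<1$. Theorems 1 and 2 do hold for $\pi_{det}$, but we do not claim that they are optimal there.

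It would be useful to base Theorem 3 on $\mathrm P\ne\mathrm{NP}$ alone. Another question is what can be guaranteed when the expansion probabilities vary with the document or its position.

## 8. CONCLUSIONS

For binary modular measures and independent clicks that depend only on relevance, we strengthened the non-negativity of the adaptivity gain to a lower bound in terms of the gain of the optimal tree. The resulting algorithm is within $O(\sqrt m)$ of optimal at every noise level. For average precision and a fixed informative policy, it is within $O(m^{2/3})$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, both exponents are optimal for fixed informative policies with false-click probability in $(0,1)$.
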